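\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ls}{\mathcal{L}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\merm}{m_{\mathrm{ERM}}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{The Price of Ignoring Margins in Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There are two classical explanations of why boosting generalizes: its output lies in a class of small capacity, or its output has large margins. We determine the best worst-case guarantee that the first explanation can give, over all possible choices of the class. Suppose that a voting classifier over a base class of VC-dimension $d$ separates the data with margin $\gamma$, and let $T=\ln(1/\eps)/\gamma^2$. For $d\ge 8\ln T$ we construct a base class for which every class of classifiers that can reach error $\eps$ has VC-dimension $\Omega(dT\ln T)$, and empirical risk minimization over any class needs $\Omega(d\ln(1/\eps)\ln(1/(\gamma\eps))/(\gamma^2\eps))$ samples. Both bounds are tight. The capacity bound of Freund and Schapire therefore cannot be improved by any boosting algorithm or aggregation rule, and large-margin voting classifiers need a logarithmic factor fewer samples than empirical risk minimization over the best possible class.
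\end{abstract}

\section{Introduction}

Boosting builds an accurate classifier out of hypotheses that are each only slightly better than a coin flip. Let $\cX$ be an input domain and let $\cH\subseteq\{-1,1\}^{\cX}$ be the class of base hypotheses. Algorithms such as AdaBoost~\cite{FS97} predict with the sign of a \emph{voting classifier}, a finite convex combination $f=\sum_i\alpha_ih_i$ of base hypotheses. We write $\Delta(\cH)$ for the set of voting classifiers and call $yf(x)$ the \emph{margin} of $f$ on the example $(x,y)$.

A distribution $\cD$ over $\cX\times\{-1,1\}$ is \emph{$\gamma$-separable} if some $f\in\Delta(\cH)$ has margin at least $\gamma$ with probability one. This is the weak learning assumption in the form in which boosting uses it: every reweighting of the data admits a base hypothesis with error at most $1/2-\gamma/2$. In what follows $\cH$ has VC-dimension at most $d$, the goal is to reach error $\eps$ with constant probability, and
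\[
T:=\frac{\ln(1/\eps)}{\gamma^2}.
\]

The first explanation of why boosting generalizes was based on capacity. A vote among $O(T)$ base hypotheses suffices for error $\eps$, and Freund and Schapire~\cite{FS97} observed that the class of such votes has VC-dimension
\begin{equation}\label{eq:FS}
O(dT\ln T).
\end{equation}
Uniform convergence over this class shows that every member with small training error has true error at most $\eps$, once the number of samples reaches
\begin{equation}\label{eq:occam}
O\left(\frac{d\ln(1/\eps)\ln(1/(\gamma\eps))}{\gamma^2\eps}\right).
\end{equation}

The second explanation, due to Schapire, Freund, Bartlett and Lee~\cite{SFBL98}, disregards the number of voters and looks at the margins on the training data. For a long time it gave no better worst-case rate. The refinement by Gao and Zhou~\cite{GZ13} bounds the error of a voting classifier with margin $\gamma$ on $m$ samples by $O(d\ln(m/d)\ln m/(\gamma^2m))$, which has two logarithmic factors, as \eqref{eq:occam} does. H{\o}gsgaard and Larsen~\cite{HL25} removed one of them up to doubly logarithmic terms, and H{\o}gsgaard~\cite{Hog26} removed these terms too. Together with the lower bound of~\cite{HLR23}, this gives the sample complexity of AdaBoost as
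\begin{equation}\label{eq:margin}
\Theta\left(\frac{d\ln(1/\eps)}{\gamma^2\eps}\right).
\end{equation}
The best sample complexity of any learner is
\begin{equation}\label{eq:opt}
\Theta\left(\frac{d}{\gamma^2\eps}\right)
\end{equation}
by Larsen and Ritzert~\cite{LR22}, and a majority of three large-margin classifiers attains it~\cite{HL25}.

These results do not yet show that margins explain anything that capacity cannot. The bounds \eqref{eq:FS} and \eqref{eq:occam} concern one particular class. A class built from another aggregation rule, or one unrelated to voting, might be smaller. To our knowledge, nothing ruled out a class of VC-dimension $O(d/\gamma^2)$ that fits every $\gamma$-separable distribution. With such a class, the rate \eqref{eq:margin} would follow from the textbook bound for empirical risk minimization (ERM), and \eqref{eq:opt} would follow from a majority of three ERMs~\cite{AHLZ24}. We show that no class improves on \eqref{eq:FS} or \eqref{eq:occam} by more than a constant factor.

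\paragraph{New Capacity Bounds.}
Call a class $\cC\subseteq\{-1,1\}^{\cX}$ \emph{$\eps$-sufficient} if for every $\gamma$-separable $\cD$ it contains a classifier with error at most $\eps$. The class may depend on $\cH$, $\gamma$ and $\eps$ in any way. In all statements, $\gamma\le1/4$ and $\eps$ is below a universal constant.

\begin{theorem}[Follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:capacity}
For every $d\ge8\ln T$ there is a base class of VC-dimension at most $d$ for which every $\eps$-sufficient class $\cC$ has
\[
\VC(\cC)=\Omega(dT\ln T).
\]
Conversely, every base class of VC-dimension at most $d$ has an $\eps$-sufficient class of VC-dimension $O(dT\ln T)$.
\end{theorem}

If a learner reaches error $\eps$ on all $\gamma$-separable distributions, then the set of its possible outputs is $\eps$-sufficient. So the lower bound applies to every boosting algorithm, whatever its sample size, running time or aggregation rule.

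The theorem already says something for fixed $\eps$ and small $\gamma$. There AdaBoost succeeds with $O(d/\gamma^2)$ samples, while the outputs of any successful learner have VC-dimension $\Omega(d\ln(1/\gamma)/\gamma^2)$. At the sample size where boosting starts to work, the VC bound is thus vacuous for every algorithm that solves the problem.

\paragraph{New Sample Complexity Bounds.}
Our second result concerns actual errors. For nonempty $\cC$, let $\merm(\cC)$ be the least $m$ such that, for every $\gamma$-separable $\cD$, with probability at least $2/3$ over $\rS\sim\cD^m$, all minimizers of the training error in $\cC$ have true error at most $\eps$. It is infinite if there is no such $m$. This is the quantity that a uniform convergence argument for $\cC$ controls.

\begin{theorem}[Follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:erm}
For every $d\ge8\ln T$ there is a base class of VC-dimension at most $d$ for which every class $\cC$ has
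\[
\merm(\cC)=\Omega\left(\frac{d\ln(1/\eps)\ln(1/(\gamma\eps))}{\gamma^2\eps}\right).
\]
Conversely, every base class of VC-dimension at most $d$ has a class $\cC$ that meets this bound up to a constant factor.
\end{theorem}

Three ways of learning from a weak learner thus have three different sample complexities.
\begin{center}
\begin{tabular}{ll}
\hline
Method & Samples, in units of $d/(\gamma^2\eps)$\\
\hline
Majority of three large-margin classifiers~\cite{HL25,LR22} & $\Theta(1)$\\
One large-margin classifier~\cite{Hog26,HLR23} & $\Theta(\ln(1/\eps))$\\
ERM over the best possible class (Theorem~\ref{thm:erm}) & $\Theta(\ln(1/\eps)\ln(1/(\gamma\eps)))$\\
\hline
\end{tabular}
\end{center}
For a finite base class, ERM over votes of $O(T)$ hypotheses needs only $O(T\ln|\cH|/\eps)$ samples. Theorem~\ref{thm:erm} shows that $\ln|\cH|$ cannot be replaced by $d$ here, whichever class is used. H{\o}gsgaard and Larsen~\cite{HL25} noticed a similar divide between finite classes and VC classes in the older margin proofs.

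Taking a majority of three does not close the gap to \eqref{eq:opt}.

\begin{corollary}\label{cor:maj}
For the base class of Theorem~\ref{thm:capacity} and every class $\cC$, the majority of three ERMs over $\cC$, with worst-case tie-breaking, needs $\Omega(dT\ln T/\eps)$ samples.
\end{corollary}

If one class has to serve all accuracies, the loss becomes exponential.

\begin{corollary}\label{cor:exp}
Let $d\ge C\ln(1/\gamma)$ for a large enough universal constant $C$. In the worst case over base classes of VC-dimension at most $d$, the least VC-dimension of a class that is $\eps$-sufficient for all $\eps>0$ is $2^{\Theta(d)}$.
\end{corollary}

The base class behind these results is finite but extremely large. Two logarithmic factors appear for a standard base class as well. A \emph{decision stump} on $\mathbb{R}^F$ predicts by comparing one feature with a threshold.

\begin{theorem}\label{thm:stumps}
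Let $\cH$ be the class of decision stumps on $\mathbb{R}^F$ with $F\ge2T$. Then every class $\cC$ has $\merm(\cC)=\Omega(\ln^2(1/\eps)/(\gamma^2\eps))$.
\end{theorem}

Stumps have VC-dimension $O(\ln F)$. For fixed $\gamma$ and $F=\lceil2T\rceil$, AdaBoost therefore needs $O(\ln(1/\eps)\ln\ln(1/\eps)/\eps)$ samples, whereas ERM over any class needs $\Omega(\ln^2(1/\eps)/\eps)$.

\paragraph{On the Assumptions.}
Some relation between $d$ and $T$ is necessary, because the upper bound in Corollary~\ref{cor:exp} does not grow as $\eps\to0$. Ours amounts to $d=\Omega(\ln(1/\gamma)+\ln\ln(1/\eps))$, a condition of the same kind as in~\cite{HLR23}. It also matters that the margin is required only on the support of $\cD$, as in margin bounds and in~\cite{AGHM21}. If it were required at every point of a known domain, the possible targets would themselves form a class of VC-dimension $O(d/\gamma^2)$. Finally, worst-case tie-breaking is essential in Theorem~\ref{thm:erm}, since otherwise every consistent learner would count as an ERM over the class of all functions.

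\paragraph{Previous Lower Bounds.}
Voting classifiers can shatter $\Theta(d/\gamma^2)$ points with margin $\gamma$ in the worst case (see~\cite{dCLZ26}), so shattering alone cannot force a capacity above this order. Eisenstat and Angluin~\cite{EA07} proved that unions of $k$ sets from a class of VC-dimension $d$ can have VC-dimension $\Omega(dk\ln k)$; see also~\cite{CMK19}. That is a statement about one aggregation rule. Freund~\cite{Fre95} showed that on the order of $T$ weak hypotheses are needed in the black-box model, which does not bound the VC-dimension of an arbitrary class.

The closest work is that of Alon, Hanneke, Holzman and Moran~\cite{AHHM21}, who asked when a partial concept class can be replaced by an ordinary class, called a disambiguation. Using communication complexity, they constructed a learnable partial class for which ERM over every class fails, and they asked what happens for large-margin halfspaces. Disambiguations of these halfspaces were shown to have Littlestone dimension~\cite{BHHLT25} and, by Ramsey theory, VC-dimension~\cite{BKT26} tending to infinity with the ambient dimension. We treat voting classifiers, allow error $\eps$, and obtain bounds that are tight in $d$, $\gamma$ and $\eps$ simultaneously.

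\section{Proof Overviews and Notation}

We write $\ls_{\cD}(c)$ and $\ls_{\rS}(c)$ for the true error and the training error of $c$. Throughout, $0<\gamma\le1/4$ and $0<\eps\le\eps_0$, where $\eps_0\le2^{-16}$ is a sufficiently small universal constant. We set
\[
\Lambda=\ln(1/\eps),\qquad T=\Lambda/\gamma^2,\qquad N=\lceil2T\rceil,
\]
so that $T\ge177$. Let $\mu_+$ and $\mu_-$ be the distributions on $\{0,1\}^N$ whose bits are independent and equal to $1$ with probability $1/2+\gamma$ and $1/2-\gamma$, respectively. The $j$th unit vector is $e_j$. We use Sauer's lemma freely: a class of VC-dimension at most $v$ has at most $\sum_{i\le v}\binom ni$ patterns on $n$ points, and this is at most $(en/v)^v$ for $n\ge v\ge1$. The lower bounds use only finite domains. For the upper bounds we make the usual measurability assumptions.

\subsection{Capacity}

\paragraph{A Fixed Aggregation Rule.}
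Suppose first that the members of $\cC$ arise by applying one Boolean function $g$ to the votes of $N$ base hypotheses. To be $\eps$-sufficient, $g$ has to tell $\mu_+$ from $\mu_-$ with error $O(\eps)$, so it depends on $\Omega(T)$ of its inputs. For each such input we can place points at which that voter alone decides the label. Repeating this on $\Omega(d)$ disjoint parts of the domain gives VC-dimension $\Omega(dT)$.

To gain the factor $\ln T$, we show that $\Omega(T)$ inputs of $g$ can be split into groups of size $s=\Omega(\sqrt T)$ such that all voters in a group are decisive at a common input. A group then behaves like a union of $s$ sets, and as in~\cite{EA07} it shatters $\Omega(s\ln s)$ points.

\paragraph{Arbitrary Classes.}
The main difficulty is that $\cC$ need not have this form. The classifier that stands in for a voting classifier $f$ may treat two points differently even when every voter treats them alike. We remove this freedom by a Ramsey argument, a strategy used for other lower bounds in~\cite{ALMM19,FHHH24,BKT26}. We color each pair $(f,x)$ by the prediction at $x$ of the stand-in for $f$, and pass to a part of the problem where the color depends only on the individual votes.

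The base class must allow this while having small VC-dimension. We need voters that can single out one point among many, so the identity matrix is the natural building block. It fails, because the zeros above and below the diagonal can receive different colors. Incidence matrices of projective planes do not have this defect. We also need points at which a vote stays fixed however the voter is chosen, and we obtain these by arranging planes in a tree.

\paragraph{Handling Errors.}
A stand-in is accurate only on average, and the Ramsey argument might keep exactly the points where it errs. Following Moran and Yehudayoff~\cite{MY16}, we use the minimax theorem and the dual VC-dimension to replace it by a list of classifiers, almost all of which are correct at any given point. The length of the list does not depend on the size of the domain, so we can color by the whole list.

\subsection{Empirical Risk Minimization}

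A shattered set of size $\Omega(dT\ln T)$ forces ERM to use $\Omega(dT\ln T/\eps)$ samples. The reduction above also yields $\Omega(dT)$ groups of about $1/\eps$ points each, such that $\cC$ can deviate from a constant labeling at any one point of each group. ERM is then unsafe until it has seen every point in most groups. By the coupon collector argument of Auer and Ortner~\cite{AO07}, this takes $\Omega(dT\ln(1/\eps)/\eps)$ samples. The larger of the two bounds has the order claimed in Theorem~\ref{thm:erm}, since
\[
\ln(1/(\gamma\eps))\le\ln(T/\eps)\le2\ln(1/(\gamma\eps)).
\]

\paragraph{Organization of Paper.}
Section~\ref{sec:upper} contains the classical upper bounds. Section~\ref{sec:ramsey} proves the Ramsey lemmas, and Section~\ref{sec:boolean} uses them to find Boolean aggregation rules inside an arbitrary class. Section~\ref{sec:final} proves the lower bounds and the two corollaries. Section~\ref{sec:stumps} treats decision stumps.

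\section{Upper Bound}\label{sec:upper}

For odd $k$, let $\cC_k$ be the class of functions $\sign(h_1+\dots+h_k)$ with $h_i\in\cH$. The next theorem is the standard capacity analysis, included for completeness.

\begin{theorem}\label{thm:upper}
Let $\VC(\cH)\le d$ with $d\ge1$, and let $k$ be the least odd integer that is at least $2\ln(16/\eps)/\gamma^2$. Then $\cC_k$ is $\eps$-sufficient, $\VC(\cC_k)=O(dT\ln T)$, and $\merm(\cC_k)=O(dT\ln(T/\eps)/\eps)$.
\end{theorem}

\begin{proof}
Let $f=\sum_i\alpha_ih_i$ have margin at least $\gamma$ under $\cD$, and draw $k$ hypotheses independently according to the weights $\alpha_i$. By Hoeffding's inequality, their majority errs on a given example of margin at least $\gamma$ with probability at most $e^{-\gamma^2k/2}\le\eps/16$. Hence some $c^*\in\cC_k$ has $\ls_{\cD}(c^*)\le\eps/16$.

On $n\ge d$ points, $\cC_k$ has at most $\Pi(n)=(en/d)^{dk}$ patterns. Solving $2^n\le\Pi(n)$ gives $\VC(\cC_k)=O(dk\ln k)$, and $k=O(T)$.

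By Markov's inequality, $\ls_{\rS}(c^*)\le\eps/2$ with probability at least $7/8$. In that case every ERM has training error at most $\eps/2$. Vapnik's relative deviation bound~\cite{AS93} states that
\[
\Pr_{\rS\sim\cD^m}\left[\exists c\in\cC_k:\ \ls_{\cD}(c)-\ls_{\rS}(c)>\eta\sqrt{\ls_{\cD}(c)}\right]\le4\,\Pi(2m)\,e^{-\eta^2m/4}.
\]
With $\eta=\sqrt\eps/2$, this event occurs whenever some $c$ has $\ls_{\rS}(c)\le\eps/2$ and $\ls_{\cD}(c)>\eps$. The right-hand side is at most $1/8$ when $m$ is a large enough constant times $dk\ln(k/\eps)/\eps$.
\end{proof}

\section{Unavoidable Patterns}\label{sec:ramsey}

A \emph{matrix} is a map $M:A\times Y\to\{0,1\}$ with finite sets $A$ of rows and $Y$ of columns. Its VC-dimension is that of its rows, viewed as functions on $Y$. A \emph{copy} of a matrix $P$ in $M$ is a choice of distinct rows and distinct columns of $M$, in any order, whose submatrix equals $P$.

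We call $P$ \emph{unavoidable} in a family $\cM$ of matrices if for every $K$ there is an $M\in\cM$ with the following property. For every coloring of the entries of $M$ with $K$ colors, there is a copy of $P$ in which all zeros have one color and all ones have one color.

Let $I_t$ be the $t\times t$ identity matrix, with rows and columns indexed by $[t]$. Let $I_t^+$ be $I_t$ with an all-zero column and an all-one column appended. The goal of this section is the following lemma.

\begin{lemma}\label{lem:gadget}
For every $t$, the matrix $I_t^+$ is unavoidable in the family of matrices of VC-dimension at most $2$.
\end{lemma}

We derive it from two lemmas, which we prove afterwards.

\begin{lemma}\label{lem:plane}
For every $t$, the matrix $I_t$ is unavoidable in the family of incidence matrices of finite projective planes, with lines as rows and points as columns.
\end{lemma}

\begin{lemma}\label{lem:product}
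Let $P$ be unavoidable in $\cM$. For all $n$ and $K$ there are matrices $M_i:A_i\times Y_i\to\{0,1\}$ in $\cM$, $i\in[n]$, such that the following holds. For every coloring
\[
\chi:\prod_iA_i\times\prod_iY_i\to[K]
\]
there is a copy of $P$ in each $M_i$ such that, on the rows and columns of these copies, $\chi(a,y)$ depends only on the vector $(M_i(a_i,y_i))_{i\in[n]}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Fix $K$ and let $n=K+1$. By Lemma~\ref{lem:plane}, we may apply Lemma~\ref{lem:product} to $I_{t+1}$ with $n$ factors and $K^n$ colors. This gives projective planes $M_1,\dots,M_n$.

Define a matrix $M$ whose rows are the tuples $a\in A_1\times\dots\times A_n$. For each level $i\in[n]$, it has a column $(b,y)$ for every prefix $b\in A_1\times\dots\times A_{i-1}$ and every $y\in Y_i$. The entry in row $a$ of this column is $1$ exactly when $a_{<i}=b$ and $M_i(a_i,y)=1$.

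We first check that $M$ has VC-dimension at most $2$. Suppose that three columns are shattered. If two of them have levels $i<i'$, then all rows with a $1$ in the column of level $i'$ share their first $i$ coordinates. These rows agree in the column of level $i$, contradicting shattering. So the three columns have a common level $i$. They also have a common prefix, since some row is $1$ in all three. The patterns $111$ and $110$ now give two different lines of $M_i$ through the same two points, which is impossible.

Let $\chi$ be a $K$-coloring of the entries of $M$. For $y\in Y_1\times\dots\times Y_n$, put
\[
\chi'(a,y)=\big(\chi(a,(a_{<i},y_i))\big)_{i\in[n]}.
\]
Lemma~\ref{lem:product} gives copies of $I_{t+1}$, with rows $a_i^1,\dots,a_i^{t+1}$ and columns $y_i^1,\dots,y_i^{t+1}$, on which $\chi'$ depends only on the bits $z_i=M_i(a_i,y_i)$. The $i$th component of $\chi'$ does not involve $y_l$ for $l\ne i$, and by changing these $y_l$ we can set all bits other than $z_i$ to zero. Hence the $i$th component is a function $\kappa_i(z_i)$ of $z_i$ alone. Since $n>K$, there are $i<i'$ with $\kappa_i(1)=\kappa_{i'}(1)$.

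Take the $t$ rows $a$ that have $a_l=a_l^1$ for $l\ne i'$ and $a_{i'}\in\{a_{i'}^1,\dots,a_{i'}^t\}$. They share the prefix $a_{<i'}$. On these rows, the columns $(a_{<i'},y_{i'}^k)$ with $k\in[t]$ form $I_t$, the column $(a_{<i'},y_{i'}^{t+1})$ is all zero, and the column $(a_{<i},y_i^1)$ is all one. In this copy of $I_t^+$, every zero has color $\kappa_{i'}(0)$ and every one has color $\kappa_{i'}(1)=\kappa_i(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Fix $K$, let $n=Kt$, and choose a prime $q$ with $n/\sqrt q<(2K)^{-n^2}$. Let $M$ be the incidence matrix of the projective plane of order $q$. Its rows and columns all have $q+1$ ones, and $MM^{\top}$ is $q$ times the identity plus the all-one matrix. So every singular value other than $q+1$ equals $\sqrt q$. It follows that for $[0,1]$-valued functions $\phi$ on lines and $\psi$ on points,
\begin{equation}\label{eq:mix}
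\left|\E_{(\ell,y)\text{ incident}}[\phi(\ell)\psi(y)]-\E_{\ell}[\phi(\ell)]\,\E_y[\psi(y)]\right|\le\frac{\sqrt q}{q+1}\le\frac1{\sqrt q},
\end{equation}
where all choices are uniform.

Consider a $K$-coloring. At least half of all pairs $(\ell,y)$ are non-incident. Hence there is a set $R$ of non-incident pairs, all of one color, that contains at least a $1/(2K)$ fraction of all pairs. For random pairs $(\ell_1,y_1),\dots,(\ell_n,y_n)$, let $\mathcal{E}$ be the event that $(\ell_k,y_{k'})\in R$ for all $k\ne k'$.

Suppose first that all $2n$ lines and points are independent and uniform. Then $\Pr[\mathcal{E}]$ is at least the probability that all $n^2$ pairs lie in $R$. By Jensen's inequality, applied twice, this probability is
\[
\E_{\ell_1,\dots,\ell_n}\Big[\Pr_y[\forall k:(\ell_k,y)\in R]^n\Big]\ge\Big(\E_y\Big[\Pr_\ell[(\ell,y)\in R]^n\Big]\Big)^n\ge(2K)^{-n^2}.
\]
Now replace the pairs $(\ell_k,y_k)$, one at a time, by independent uniform incident pairs. With the other pairs fixed, the indicator of $\mathcal{E}$ has the form $\phi(\ell_k)\psi(y_k)$. By \eqref{eq:mix}, each replacement changes $\Pr[\mathcal{E}]$ by at most $1/\sqrt q$, so the probability is still positive at the end.

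We thus have $n$ incident pairs for which $\mathcal{E}$ holds. They form a copy of $I_n$ whose zeros have one color. Among its $Kt$ diagonal entries, $t$ share a color, and we keep their rows and columns.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We use induction on $n$. The case $n=1$ is the definition. For $n>1$, choose $M_1,\dots,M_{n-1}$ by induction for $K^2$ colors, and let $\Omega=\prod_{i<n}A_i\times\prod_{i<n}Y_i$. Choose $M_n$ from the definition of unavoidability for $K^{|\Omega|}$ colors.

Given $\chi$, color the entry $(a_n,y_n)$ of $M_n$ by the function $\Omega\to[K]$ obtained from $\chi$ by fixing $a_n$ and $y_n$. There is a copy of $P$ in $M_n$ whose zeros all give one function $\chi_0$ and whose ones all give one function $\chi_1$. Applying the induction hypothesis to the coloring $(\chi_0,\chi_1)$ of $\Omega$ gives the remaining copies.
\end{proof}

\section{Reduction to Boolean Functions}\label{sec:boolean}

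We now define the base class. Let $M_{u,j}:A_{u,j}\times Y_{u,j}\to\{0,1\}$ be matrices indexed by a \emph{part} $u\in[D]$ and a \emph{voter} $j\in[N]$. The domain is
\[
\cX=\{(u,y):u\in[D],\ y\in Y_{u,1}\times\dots\times Y_{u,N}\}.
\]
The base class $\cH$ consists of the two constant functions and the functions
\begin{equation}\label{eq:base}
h_{j,b}(u,y)=2M_{u,j}(b_u,y_j)-1,\qquad j\in[N],\quad b\in A_{1,j}\times\dots\times A_{D,j}.
\end{equation}
Its VC-dimension can be bounded independently of the sizes of the matrices.

\begin{lemma}\label{lem:vcH}
If every $M_{u,j}$ has VC-dimension at most $2$, then $\VC(\cH)\le4D+2\log_2(N+2)$.
\end{lemma}

\begin{proof}
Consider $n$ points, of which $n_u$ lie in part $u$. For fixed $j$, Sauer's lemma shows that the functions $h_{j,b}$ have at most $1+n_u+\binom{n_u}2\le4\cdot2^{n_u/2}$ patterns on the points of part $u$. So $\cH$ has at most $(N+2)4^D2^{n/2}$ patterns in total. If the points are shattered, this number is at least $2^n$, which gives the claim.
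\end{proof}

Call a function $g:\{0,1\}^N\to\{-1,1\}$ \emph{accurate} if
\[
\mu_+(g=-1)+\mu_-(g=1)\le12\eps.
\]
The next lemma finds accurate aggregation rules inside every sufficient class of bounded VC-dimension.

\begin{lemma}\label{lem:structure}
Let $P:A\times Y\to\{0,1\}$ be unavoidable in $\cM$, and suppose that $P$ has an all-zero column and an all-one column. For all positive integers $D$ and $V$ there are matrices $M_{u,j}\in\cM$ such that the following holds for the base class \eqref{eq:base}.

For every $\eps$-sufficient $\cC$ with $\VC(\cC)\le V$, there are a copy of $P$ in each $M_{u,j}$, a set $U\subseteq[D]$ with $|U|\ge D/2$, and accurate functions $g_u$ for $u\in U$, with this property. Identify the rows and columns of each copy with $A$ and $Y$. Then for every $a\in A^{[D]\times[N]}$ there is a $c_a\in\cC$ with
\begin{equation}\label{eq:canonical}
c_a(u,y)=g_u\big(P(a_{u,1},y_1),\dots,P(a_{u,N},y_N)\big)\qquad\text{for all }u\in U,\ y\in Y^N.
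\end{equation}
\end{lemma}

The proof uses the following known sparsification result. It combines Assouad's bound $2^{V+1}$ on the dual VC-dimension~\cite{Ass83} with uniform convergence, as in~\cite{MY16}.

\begin{lemma}[\cite{Ass83,MY16}]\label{lem:sparse}
There is a universal constant $C_0$ such that the following holds. Let $\VC(\cC)\le V$, let $\rho$ be a finitely supported distribution on $\cC$, and let $0<\eta<1$. For every integer $Q\ge C_02^V/\eta^2$ there are $c^1,\dots,c^Q\in\cC$ with
\[
\Big|\frac1Q\sum_{q=1}^Qc^q(x)-\E_{c\sim\rho}[c(x)]\Big|\le\eta\qquad\text{for all }x\in\cX.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Let $Q=\lceil C_02^V/\eps^2\rceil$, and take the matrices from Lemma~\ref{lem:product} with $DN$ factors and $2^{QD}$ colors. Let $\cC$ be as in the statement. For $a\in\prod_{u,j}A_{u,j}$, the function
\[
f_a(u,y)=\frac1N\sum_{j=1}^N\big(2M_{u,j}(a_{u,j},y_j)-1\big)
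\]
belongs to $\Delta(\cH)$. Let $\cX_a=\{x:|f_a(x)|\ge\gamma\}$.

Every distribution on $\cX_a$, labeled by $\sign f_a$, is $\gamma$-separable, so some member of $\cC$ has error at most $\eps$ under it. The domain is finite. By the minimax theorem, there is therefore a distribution on $\cC$ that errs with probability at most $\eps$ at each point of $\cX_a$. Lemma~\ref{lem:sparse} with $\eta=\eps$ gives $c_a^1,\dots,c_a^Q\in\cC$ such that
\begin{equation}\label{eq:list}
|\{q:c_a^q(x)\ne\sign f_a(x)\}|\le2\eps Q\qquad\text{for all }x\in\cX_a.
\end{equation}

For $\bar y\in\prod_{u,j}Y_{u,j}$, write $\bar y_u=(\bar y_{u,j})_{j\in[N]}$ and define the coloring
\[
\chi(a,\bar y)=\big(c_a^q(u,\bar y_u)\big)_{q\in[Q],\,u\in[D]}.
\]
Lemma~\ref{lem:product} gives copies of $P$ on which $\chi$ depends only on the bits $P(a_{u,j},\bar y_{u,j})$. The component $(q,u)$ of $\chi$ does not change if we replace $\bar y_{u',j}$ by the all-zero column for all $u'\ne u$ and all $j$. So it depends only on the $N$ bits of part $u$. In other words, there are functions $g_{q,u}$ such that on the copies
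\[
c_a^q(u,y)=g_{q,u}\big(P(a_{u,1},y_1),\dots,P(a_{u,N},y_N)\big).
\]

Using the constant columns, every $z\in\{0,1\}^N$ occurs as the argument on the right. At such a point, $f_a$ has the value $2|z|/N-1$, where $|z|$ is the number of ones. By \eqref{eq:list}, if this value is at least $\gamma$, then $g_{q,u}(z)=-1$ for at most $2\eps Q$ indices $q$. Under $\mu_+$ the value has mean $2\gamma$, and by Hoeffding's inequality it is below $\gamma$ with probability at most $e^{-\gamma^2N/2}\le\eps$. Hence for each $u$, the average of $\mu_+(g_{q,u}=-1)$ over $q$ is at most $3\eps$. The same holds for $\mu_-(g_{q,u}=1)$.

We can therefore fix a $q$ for which the average over $u$ of $\mu_+(g_{q,u}=-1)+\mu_-(g_{q,u}=1)$ is at most $6\eps$. By Markov's inequality, $g_{q,u}$ is accurate for at least half of the parts $u$. Let $U$ be the set of these parts, and put $g_u=g_{q,u}$ and $c_a=c_a^q$.
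\end{proof}

We next describe accurate functions. A set $S\subseteq[N]$ is \emph{sensitive} for $g$ if there is a $z\in\{0,1\}^N$ such that
\[
g(z)=-1,\qquad\text{and}\qquad z_j=0\ \text{ and }\ g(z+e_j)=1\ \text{ for all }j\in S.
\]
We call $z$ a \emph{witness} for $S$.

\begin{lemma}\label{lem:sensitive}
Let $g$ be accurate and let $s$ be an integer with $1\le s\le1+\Lambda/(32\gamma)$. Then there are pairwise disjoint sensitive sets of size $s$ whose union has size at least $T/88$.
\end{lemma}

\begin{proof}
Take a maximal family of disjoint sensitive sets of size $s$, and let $J$ be its union. By maximality, for every $z$ with $g(z)=-1$ there are at most $s-1$ coordinates $j\notin J$ with $z_j=0$ and $g(z+e_j)=1$. We move from $\mu_-$ to $\mu_+$ in two steps, first outside $J$ and then inside $J$.

Let $p_\pm=1/2\pm\gamma$. For $p\in[p_-,p_+]$, let $\nu_p$ be the product distribution whose bits have mean $p_-$ in $J$ and mean $p$ outside $J$. Put $\varphi(p)=\nu_p(g=-1)$. We differentiate one coordinate at a time, as in the Margulis--Russo formula~\cite{Rus81}, and keep only the negative contributions:
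\[
\varphi'(p)\ge-\frac1{1-p}\sum_{j\notin J}\nu_p\big(z_j=0,\ g(z)=-1,\ g(z+e_j)=1\big)\ge-4(s-1)\varphi(p).
\]
The last step uses $1-p\ge1/4$. Since $\nu_{p_-}=\mu_-$ and $g$ is accurate, integration gives
\begin{equation}\label{eq:outside}
\varphi(p_+)\ge(1-12\eps)\,e^{-8\gamma(s-1)}\ge(1-12\eps)\,e^{-\Lambda/4}.
\end{equation}

The distributions $\nu_{p_+}$ and $\mu_+$ differ only in $J$. Under $\mu_+$, the second moment of the density of $\nu_{p_+}$ is
\[
\left(1+\frac{4\gamma^2}{1/4-\gamma^2}\right)^{|J|}\le e^{22\gamma^2|J|}.
\]
By the Cauchy--Schwarz inequality,
\[
\varphi(p_+)^2\le\mu_+(g=-1)\,e^{22\gamma^2|J|}\le12\eps\,e^{22\gamma^2|J|}.
\]
Combining this with \eqref{eq:outside} and $(1-12\eps)^2\ge3/4$, we get
\[
22\gamma^2|J|\ge\Lambda/2-\ln16\ge\Lambda/4,
\]
where the last inequality holds because $\eps\le2^{-16}$. Thus $|J|\ge T/88$.
\end{proof}

\section{Final Lower Bound}\label{sec:final}

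We now state the lower bounds of Theorems~\ref{thm:capacity} and~\ref{thm:erm} for a single base class.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that the following holds. For every integer $d\ge8\ln T$, there are a finite domain $\cX$ and a base class $\cH$ of VC-dimension at most $d$, containing both constant functions, such that every nonempty $\cC\subseteq\{-1,1\}^{\cX}$ satisfies:
\begin{enumerate}
\item[(a)] if $\cC$ is $\eps$-sufficient, then $\VC(\cC)\ge c_0\,dT\ln T$;
\item[(b)] $\merm(\cC)\ge c_0\,dT\ln(T/\eps)/\eps$.
\end{enumerate}
\end{theorem}

The proof needs two more lemmas. The first turns a sensitive set into a shattered set.

\begin{lemma}\label{lem:code}
There is a universal constant $c_1>0$ such that the following holds. Let $G:\{0,1\}^s\to\{-1,1\}$ satisfy $G(0)=-1$ and $G(e_j)=1$ for all $j\in[s]$. For $a,w\in[16s]^s$, let
\[
G_a(w)=G\big(\ind\{a_1=w_1\},\dots,\ind\{a_s=w_s\}\big).
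\]
Then the class of functions $G_a$ has VC-dimension at least $c_1s\ln(4s)$.
\end{lemma}

The second describes two situations in which ERM fails. We say that $\cC$ has a \emph{$(B,n)$-grid} if there are $B$ disjoint groups of $n$ points each and a sign $\sigma$ with the following property. For every set $E$ that contains at most one point from each group, some $c\in\cC$ equals $-\sigma$ on $E$ and $\sigma$ on all other points of the groups.

\begin{lemma}\label{lem:ermfails}
Suppose that $\cH$ contains both constant functions and that one of the following holds:
\begin{enumerate}
\item[(i)] $\cC$ shatters $v\ge2$ points and $m\le v/(32\eps)$;
\item[(ii)] $\cC$ has a $(B,n)$-grid with $n=\lfloor1/(4\eps)\rfloor$, and $m\le Bn\ln(n)/4$.
\end{enumerate}
Then there is a $\gamma$-separable $\cD$ such that, with probability at least $1/2$ over $\rS\sim\cD^m$, some $c\in\cC$ has $\ls_{\rS}(c)=0$ and $\ls_{\cD}(c)\ge2\eps$.
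\end{lemma}

We prove both lemmas after the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
D=\lfloor d/8\rfloor,\qquad V=\lceil dT\ln(T/\eps)\rceil,\qquad s=1+\left\lfloor\frac{\Lambda}{32\gamma}\right\rfloor,\qquad n=\left\lfloor\frac1{4\eps}\right\rfloor,
\]
and $t=\max(16s,n+1)$. Since $d\ge8\ln177>40$, we have $D\ge d/10$. By Lemma~\ref{lem:gadget}, we may apply Lemma~\ref{lem:structure} with $P=I_t^+$ and matrices of VC-dimension at most $2$. Let $\cH$ be the resulting base class. Lemma~\ref{lem:vcH} and $T\ge177$ give
\[
\VC(\cH)\le d/2+2\log_2(2T+3)\le d/2+4\ln T\le d.
\]

If $\cC$ is not $\eps$-sufficient, then $\merm(\cC)=\infty$ and there is nothing to prove. If $\VC(\cC)>V$, then (a) is immediate and (b) follows from Lemma~\ref{lem:ermfails}(i). In the remaining case, Lemma~\ref{lem:structure} provides $U$, the functions $g_u$, and classifiers $c_a\in\cC$ that satisfy \eqref{eq:canonical} for all $a\in[t]^{[D]\times[N]}$. For each $u\in U$, take the disjoint sensitive sets of size $s$ from Lemma~\ref{lem:sensitive}, and let $J_u$ be their union.

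\emph{A shattered set.} Let $S$ be one of the sensitive sets of $g_u$, with witness $z$. To each $w\in[16s]^S$ assign a point $(u,y)$ as follows. For $j\in S$, let $y_j$ be column $w_j$ of the identity. For $j\notin S$, let $y_j$ be the constant column with value $z_j$. By \eqref{eq:canonical},
\[
c_a(u,y)=g_u\Big(z+\sum_{j\in S}\ind\{a_{u,j}=w_j\}\,e_j\Big).
\]
As functions of $w$, these have the form in Lemma~\ref{lem:code}. So at least $c_1s\ln(4s)$ of the points are shattered as $(a_{u,j})_{j\in S}$ varies, and their labels do not depend on the other entries of $a$.

Different pairs $(u,S)$ use different points and disjoint sets of entries of $a$. The union of their shattered sets is therefore shattered, and
\[
\VC(\cC)\ge\frac D2\cdot\frac T{88s}\cdot c_1s\ln(4s).
\]
Since $T\le(\Lambda/\gamma)^2\le(32s)^2$, we have $\ln T\le5\ln(4s)$. This proves (a). For $\eps_0$ small enough the bound exceeds $2$, and Lemma~\ref{lem:ermfails}(i) gives
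\begin{equation}\label{eq:first}
\merm(\cC)=\Omega(dT\ln T/\eps).
\end{equation}

\emph{A grid.} For $u\in U$ and $j\in J_u$, let $z$ be the witness of the sensitive set that contains $j$. For $k\in[n]$, let $x_{u,j,k}=(u,y)$, where $y_j$ is column $k$ of the identity and every other $y_i$ is the constant column with value $z_i$. These points are distinct. By \eqref{eq:canonical}, $c_a(x_{u,j,k})=1$ if and only if $a_{u,j}=k$.

The entries $a_{u,j}$ can be chosen freely, and the choice $a_{u,j}=n+1$ labels the whole group $(u,j)$ by $-1$. So $\cC$ has a $(B,n)$-grid with $\sigma=-1$ and $B\ge DT/176$. Lemma~\ref{lem:ermfails}(ii) gives
\begin{equation}\label{eq:second}
\merm(\cC)=\Omega(dT\ln(1/\eps)/\eps).
\end{equation}
Averaging \eqref{eq:first} and \eqref{eq:second} proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
A word in $[16s]^s$ has at most $2^s(16s)^{s/2}$ words at Hamming distance less than $s/2$. A greedy choice therefore gives a code of size $W\ge(4s)^{s/2}\ge2$ in which any two words differ in at least $s/2$ positions.

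Let $a\ne a'$ be codewords and let $w$ be uniform in $[16s]^s$. Consider the event that $w$ agrees with $a'$ in exactly one position and with $a$ in none. Summing over the positions where $a$ and $a'$ differ, its probability is at least
\[
\frac s2\cdot\frac1{16s}\left(1-\frac2{16s}\right)^{s-1}\ge\frac7{256}>\frac1{40}.
\]
On this event $G_a(w)=-1$ and $G_{a'}(w)=1$.

Draw $r=\lceil80\ln W\rceil$ such points independently. The probability that some pair of codewords is not distinguished is at most $\binom W2e^{-r/40}<1$. So there is a set of at most $r$ points on which the class has $W$ patterns. Let $v\ge1$ be its VC-dimension on this set, and put $x=v/r$. Sauer's lemma and $r\le82\ln W$ give
\[
\frac1{82}\le\frac{\ln W}r\le x\ln(e/x)\le2\sqrt x.
\]
Hence $v\ge r/164^2\ge40s\ln(4s)/164^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ermfails}]
In both cases all labels are equal, so the distribution is $\gamma$-separable.

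(i) Give one shattered point mass $1-4\eps$ and each of the other $v-1$ points mass $4\eps/(v-1)$. The expected number of draws of light points is $4\eps m\le(v-1)/4$. By Markov's inequality, with probability at least $1/2$ at most half of the light points are seen. Some $c\in\cC$ is correct on all seen points and wrong on all unseen ones, and its error is then at least $2\eps$.

(ii) Let $\cD$ be uniform on the $Bn$ points, all labeled $\sigma$. A given point is unseen with probability
\[
\left(1-\frac1{Bn}\right)^m\ge e^{-2m/(Bn)}\ge n^{-1/2}.
\]
Let $Z$ count the unseen points in one group, so that $\E Z\ge\sqrt n$. The events that two given points are unseen are negatively correlated, so the variance of $Z$ is at most $\E Z$. By Chebyshev's inequality, $\Pr[Z=0]\le n^{-1/2}\le1/4$.

By Markov's inequality, with probability at least $1/2$ at least half of the groups contain an unseen point. Let $E$ consist of one unseen point from each such group. The corresponding $c\in\cC$ has training error zero and true error $|E|/(Bn)\ge1/(2n)\ge2\eps$.
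\end{proof}

It remains to deduce the two corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:maj}]
Suppose that $m$ samples, split into three parts, ensure the following for every $\gamma$-separable distribution: with probability at least $2/3$, every majority of three ERMs, one for each part, has error at most $\eps$. Then the class of majorities of three members of $\cC$ is $\eps$-sufficient. Its VC-dimension is $O(\VC(\cC))$ by Sauer's lemma, so Theorem~\ref{thm:lower}(a) gives $\VC(\cC)=\Omega(dT\ln T)$. For $\eps_0$ small enough this is at least $2$.

A classifier that is consistent with the whole sample is an ERM for each of the three parts. Lemma~\ref{lem:ermfails}(i) therefore shows that $m>\VC(\cC)/(32\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For the lower bound, choose $\eps$ so that $T=e^{d/8}$. Then $\ln(1/\eps)=\gamma^2e^{d/8}$, so $\eps\le\eps_0$ if $C$ is large enough, and Theorem~\ref{thm:lower}(a) applies.

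For the upper bound, apply Lemma~\ref{lem:sparse} to $\cH$ with $\eta=\gamma/2$. For some odd $k=O(2^d/\gamma^2)$, every $f\in\Delta(\cH)$ is within $\gamma/2$ of an average of $k$ base hypotheses at all points. So $\cC_k$ contains a classifier with error zero for every $\gamma$-separable distribution. As in Section~\ref{sec:upper}, $\VC(\cC_k)=O(dk\ln k)=2^{O(d)}$.
\end{proof}

\section{Decision Stumps}\label{sec:stumps}

For stumps, Ramsey's theorem takes the place of Lemma~\ref{lem:gadget}. A \emph{threshold matrix} has rows and columns indexed by the same set $[r]$, with entries $\ind\{y>a\}$. Let $P_t$ be the matrix with rows $k\in[t]$, columns $i\in\{0,\dots,t\}$ and entries $\ind\{i\ge k\}$. Its column $0$ is all zero and its column $t$ is all one.

\begin{lemma}\label{lem:threshold}
For every $t$, the matrix $P_t$ is unavoidable in the family of threshold matrices.
\end{lemma}

\begin{proof}
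Given a $K$-coloring $\chi$ of the entries, color each pair $a<y$ in $[r]$ by $(\chi(a,y),\chi(y,a))$. If $r$ is large enough in terms of $K$ and $t$, Ramsey's theorem gives $w_0<\dots<w_{2t}$ all of whose pairs have the same color. Take the rows $w_{2k-1}$ for $k\in[t]$ and the columns $w_{2i}$ for $0\le i\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stumps}]
Let $n=\lfloor1/(4\eps)\rfloor$ and $t=n+2$. Apply Lemma~\ref{lem:structure} with $P=P_t$, threshold matrices, $D=1$ and $V=\lceil T\Lambda\rceil$. The domain is a finite product of $N\le F$ intervals of integers, which we place in $\mathbb{R}^F$ by setting the other features to zero. The functions \eqref{eq:base} and the two constants are restrictions of stumps to this set. It suffices to consider distributions on this set, and we replace $\cC$ by its restriction.

If $\cC$ is not $\eps$-sufficient, then $\merm(\cC)=\infty$. If $\VC(\cC)>V$, then the claim follows from Lemma~\ref{lem:ermfails}(i). Otherwise we obtain an accurate $g$ and classifiers $c_a$ as in \eqref{eq:canonical}. Since $\Lambda/(32\gamma)\ge1$, Lemma~\ref{lem:sensitive} with $s=2$ gives $B\ge T/176$ disjoint sensitive pairs.

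Consider one pair $\{j,j'\}$ with witness $z$. For $i\in[n]$, define a point by $y_j=i$ and $y_{j'}=t-i$, with every other $y_l$ equal to the constant column with value $z_l$. For $k\in[n+1]$, choose the rows $a_j=k+1$ and $a_{j'}=t-k+1$. At the $i$th point, the argument of $g$ is then
\[
z+\ind\{i>k\}\,e_j+\ind\{i<k\}\,e_{j'}.
\]
So this point gets label $-1$ if $i=k$ and label $1$ otherwise. The value $k=n+1$ gives all $n$ points the label $1$.

The value of $k$ can be chosen separately for each pair, so $\cC$ has a $(B,n)$-grid with $\sigma=1$. Lemma~\ref{lem:ermfails}(ii) gives
\[
\merm(\cC)=\Omega(T\Lambda/\eps)=\Omega\left(\frac{\ln^2(1/\eps)}{\gamma^2\eps}\right).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AHLZ24} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? \emph{COLT}, 2024.

\bibitem{AGHM21} N.~Alon, A.~Gonen, E.~Hazan and S.~Moran. Boosting simple learners. \emph{STOC}, 2021.

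\bibitem{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.

\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.

\bibitem{AS93} M.~Anthony and J.~Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics} 47, 1993.

\bibitem{Ass83} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier} 33, 1983.

\bibitem{AO07} P.~Auer and R.~Ortner. A new PAC bound for intersection-closed concept classes. \emph{Machine Learning} 66, 2007.

\bibitem{BHHLT25} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov and S.~Tretiak. Borsuk--Ulam and replicable learning of large-margin halfspaces. arXiv:2503.15294, 2025.

\bibitem{BKT26} R.~Bourneuf, A.~Kiladjian and S.~Thomass\'e. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.

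\bibitem{CMK19} M.~Csik\'os, N.~H. Mustafa and A.~Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{Journal of Machine Learning Research} 20, 2019.

\bibitem{dCLZ26} A.~da Cunha, K.~G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

\bibitem{EA07} D.~Eisenstat and D.~Angluin. The VC dimension of $k$-fold union. \emph{Information Processing Letters} 101, 2007.

\bibitem{FHHH24} Y.~Fang, L.~Hambardzumyan, N.~Harms and P.~Hatami. No complete problem for constant-cost randomized communication. \emph{STOC}, 2024.

\bibitem{Fre95} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation} 121, 1995.

\bibitem{FS97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences} 55, 1997.

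\bibitem{GZ13} W.~Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. \emph{Artificial Intelligence} 203, 2013.

\bibitem{Hog26} M.~M. H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

\bibitem{HL25} M.~M. H{\o}gsgaard and K.~G. Larsen. Improved margin generalization bounds for voting classifiers. arXiv preprint, February 2025.

\bibitem{HLR23} M.~M. H{\o}gsgaard, K.~G. Larsen and M.~Ritzert. AdaBoost is not an optimal weak to strong learner. \emph{ICML}, 2023.

\bibitem{LR22} K.~G. Larsen and M.~Ritzert. Optimal weak to strong learning. \emph{NeurIPS}, 2022.

\bibitem{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM} 63, 2016.

\bibitem{Rus81} L.~Russo. On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 56, 1981.

\bibitem{SFBL98} R.~E. Schapire, Y.~Freund, P.~Bartlett and W.~S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics} 26, 1998.

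\end{thebibliography}

\end{document}
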